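# On the Attention Patterns That MPNN with a Virtual Node Can Simulate

Claude

*Autonomous unpublished manuscript*

## Abstract

A message passing neural network with a virtual node (MPNN + VN) of $O(1)$ depth and $O(1)$ width can approximate a linear attention layer (Cai et al., 2023). That construction ignores the edges of the graph, and so does the attention it simulates. Graph Transformers in use, however, mask or reweight attention according to the graph. We ask for which such patterns the theorem remains true.

On planar graphs, and on every class of bounded expansion, we give a complete answer for patterns with finitely many values. Linear attention can be approximated arbitrarily well at constant depth and width if and only if its pattern is definable in first-order logic from $O(1)$ bits per node. Masked softmax attention can be so approximated if and only if, in addition, its mask has no large all-ones submatrix. Necessity holds against arbitrary continuous networks and positional encodings chosen separately for each graph. Sufficiency is achieved exactly, by one network for all graphs. For linear attention with an arbitrary real pattern, we determine the optimal width at constant depth, up to constant factors in both. Finally, Graphormer-type patterns obey a dichotomy on subgraph-closed classes: either constant depth and width $n^{o(1)}$ suffice, or some such pattern needs depth $\times$ width $\Omega(n/\log^2 n)$.

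## 1 Introduction

A virtual node (VN) gives an MPNN access to sums over the whole graph. Cai et al. (2023) observed that linear attention consists of a bounded number of such sums, so that MPNN + VN simulates it at constant depth and width.

Many Graph Transformers also multiply the attention weight of a pair $(u,v)$ by a number $M_{uv}$ that depends on the graph. Graphormer uses the distance between $u$ and $v$ (Ying et al., 2021), and SAN treats edges and non-edges differently (Kreuzer et al., 2021). One might equally let an atom attend only to the atoms of its own ring. The VN alone is of little use here, because $M$ usually has high rank. Cai et al. leave such models out of their theorems, and their Appendix C suggests that SAN and several efficient Transformers are out of reach. Their proofs, however, never use the edges. *Which attention patterns can the edges and the virtual node simulate together?*

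On sparse graphs, the answer is first-order logic. Gaifman's theorem splits a first-order formula into a local part and a global part, which match the two kinds of messages in MPNN + VN. What is less expected is the converse: real-valued messages, nonlinear updates and approximation produce no further pattern. Both directions go through a quantity $\sigma_L$, the *separator rank* of the pattern. Table 1 lists the results.

**Table 1.** Summary of results. The attention layer is fixed and $n$ is the number of nodes.

| | Attention | Graphs | Depth | Width | Patterns |
|---|---|---|---|---|---|
| Theorem 4.2 | Linear or full | All | $L$ | At least $\sigma_L/L$ | All |
| Theorem 5.5 | Linear | Bounded expansion | $6L+1$ | $O_L(\sigma_L+1)$ | All |
| Theorem 6.2 | Linear | Bounded expansion | $O(1)$ | $O(1)$ | Exactly the first-order ones |
| Theorem 7.1 | Full | Bounded expansion | $O(1)$ | $O(1)$ | Exactly the biclique-free first-order masks |
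| Theorem 8.1 | Linear | Nowhere dense | $O(1)$ | $n^{o(1)}$ | Clipped distances |

In particular:

- We characterize the patterns for which linear attention has a constant-size simulation, and the masks for which full attention has one.
- For any real pattern on a planar graph, an approximating network family of depth $L$ and width $w$ for linear attention can be replaced by one exact network of depth $6L+1$ and width $\mathrm{poly}(L)\,w$.
- For Graphormer-type patterns, we show that nowhere denseness is the boundary between nearly constant and nearly linear cost.

## 2 Related Work

**Virtual nodes and attention.** Rosenbluth et al. (2024) compare virtual nodes with self-attention uniformly over graph sizes, and Southern et al. (2025) study their effect on over-squashing. Barceló et al. (2020) describe node classifiers with global readout in logical terms. Choromanski et al. (2022) show that masked linear attention is fast whenever multiplication by the mask is fast. These works do not characterize the patterns that can be simulated.

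**Communication lower bounds.** Loukas (2020) bounds depth times width through cuts, at finite precision. Rank bounds for smooth protocols go back to Abelson (1980), and Wagstaff et al. (2022) apply the Borsuk–Ulam theorem to DeepSets. Section 4 combines these ideas.

**Logic on sparse graphs.** First-order formulas on classes of bounded expansion have efficient aggregation circuits (Toruńczyk, 2020), decompositions into overlapping local pieces (Dreier, 2021), and fast distributed algorithms (Blin et al., 2024). Gajarský et al. (2025) describe their biclique-free transductions as congested shallow minors, after adding a universal vertex. The sufficiency halves of Theorems 6.2 and 7.1 are neural counterparts of these results.

All of those works start from a formula, whereas we start from an arbitrary network and extract one. The closest converse we know is due to Bojańczyk and Ohlmann (2024): on graphs of bounded treewidth, a condition on cut ranks implies definability in monadic second-order logic. Their condition is vacuous on grids. Ours takes distances into account, covers all planar graphs, and yields first-order definability. To our knowledge, this converse and the matching width bounds are new.

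## 3 Preliminaries

Let $G=(V,E)$ be a finite simple graph with $n$ nodes and features $x_u\in\mathbb R^d$. We write $M[A,B]$ for a submatrix and $[\,\cdot\,]$ for the indicator of a statement. We often use the fact that a matrix of rank $c$ with entries in a finite set $F$ has at most $|F|^c$ distinct rows.

**Definition 3.1 (attention with a pattern).** A *pattern* is a nonnegative $V\times V$ matrix $M$ with no zero row. It is a *mask* if its entries are $0$ or $1$. For a continuous kernel $\kappa>0$, set
$$
\mathrm{Att}_M(X)_u=\frac{\sum_v M_{uv}\,\kappa(x_u,x_v)\,W_Vx_v}{\sum_v M_{uv}\,\kappa(x_u,x_v)} .
$$
The attention is *linear* if $\kappa(x,y)=\psi(x)^T\chi(y)$ for continuous maps $\psi,\chi$ into $\mathbb R^m$, as in Performer (Choromanski et al., 2021) and the Linear Transformer (Katharopoulos et al., 2020). It is *full* if $\kappa(x,y)=\exp(x^T\Theta y)$, where $\Theta=W_QW_K^T$.

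### 3.1 MPNN Layer

**Definition 3.2 (MPNN + VN).** Node $u$ starts from $x_u$ and a positional encoding (PE) $p_u$, which does not depend on $X$. The VN starts from $0$. Layer $k$ computes
$$
z_{\rm vn}^{k}=\gamma_{\rm vn}^{k}\Big(z_{\rm vn}^{k-1},\sum_{v\in V}\phi_{\rm vn}^{k}(z_{\rm vn}^{k-1},z_v^{k-1})\Big),\qquad
z_u^{k}=\gamma^{k}\Big(z_u^{k-1},z_{\rm vn}^{k-1},\sum_{v\in N(u)}\phi^{k}(z_u^{k-1},z_v^{k-1})\Big).
$$
All functions are continuous, and all states and messages lie in $\mathbb R^w$. The output at $u$ consists of the first $d$ coordinates of $z_u^L$. We call $L\ge1$ the depth and $w$ the width.

Up to a constant factor in width, this is the heterogeneous layer of Cai et al. with sum aggregation. On a fixed graph, the functions can be replaced by MLPs at arbitrarily small error. The hidden size of those MLPs is not counted.

**Definition 3.3 (simulation).** $\mathrm{Att}_M$ is *$(L,w)$-simulable* on $G$ if, for every $\epsilon>0$, some PE and some network of depth $L$ and width $w$ approximate it uniformly within $\epsilon$. Both may depend on $G$, $M$ and $\epsilon$.

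### 3.2 Assumptions

**AS1.** Each $x_u$ ranges independently over the closed unit ball of $\mathbb R^d$.

**AS2.** $W_V\ne0$, and for full attention $\Theta\ne0$. The kernel, $W_V$, $d$ and $m$ are fixed, and hidden constants may depend on them.

### 3.3 Sparse Graphs

Fix a linear order on $V$. The set $H_r(u)$ of *hubs* of $u$ consists of those $h$ that are joined to $u$ by a path of length at most $r$ whose least vertex is $h$. Thus $u$ is the largest element of $H_r(u)$. By considering the least vertex of a path, we see that
$$
\text{every } u\text{–}v \text{ path of length at most } r \text{ meets } H_r(u)\cap H_r(v). \tag{1}
$$

The weak coloring number $\mathrm{wcol}_r(G)$ is the minimum over orders of $\max_u|H_r(u)|$. A class has *bounded expansion* if and only if $\mathrm{wcol}_r$ is bounded on it for each $r$ (Zhu, 2009). Examples are bounded-degree graphs, planar graphs and $K_t$-minor-free graphs. The last satisfy $\mathrm{wcol}_r=O_t(r^{t-1})$ for $t\geq4$ (van den Heuvel et al., 2017).

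A class is *nowhere dense* if for each $p\ge0$ there is a clique whose $p$-subdivision is not a subgraph of any member. On such a class, $\mathrm{wcol}_r\le n^{o(1)}$ for each $r$ (see Eickmeyer et al., 2016, Theorem 4).

## 4 A Depth × Width Lower Bound for MPNN + VN

Call $(A,S,B)$ an *$L$-separation* if $A,B\subseteq V\setminus S$ and every node of $A$ is at distance more than $L$ from every node of $B$ in $G-S$. Define the *separator rank* as the maximum over $L$-separations
$$
\sigma_L(G,M)=\max_{(A,S,B)}\frac{\operatorname{rank}M[A,B]}{|S|+1}.
$$
Within $L$ layers, everything that $A$ learns about $B$ passes through $S$ or through the VN. The VN accounts for the $+1$.

**Lemma 4.1.** *Suppose $\mathrm{Att}_M$ is $(L,w)$-simulable and $(A,S,B)$ is an $L$-separation. Fix a unit vector $e$ and the features outside $B$. Let $f(\xi)$ be the outputs of $\mathrm{Att}_M$ on $A$ when $x_v=\xi_ve$ for $v\in B$. If $f$ is differentiable at $\xi^\circ\in(-1,1)^B$, then $\operatorname{rank}Df(\xi^\circ)\le Lw(|S|+1)$.*

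*Proof.* Put $N=Lw(|S|+1)$. For any network, let $T(\xi)\in\mathbb R^N$ list the states of $S$ and of the VN in layers $1,\dots,L$. The map $T$ is continuous.

Suppose $T(\xi)=T(\xi')$. By induction on $k$, each node outside $S$ at distance more than $k$ from $B$ in $G-S$ has the same state in layer $k$ under both inputs. Indeed, its update reads only the VN, nodes of $S$, and nodes at distance more than $k-1$ from $B$. So the network's outputs on $A$ coincide.

If the rank exceeds $N$, choose a subspace of dimension $N+1$ on which $Df(\xi^\circ)$ is injective. For $\zeta$ on a small sphere in this subspace, we have $\|f(\xi^\circ+\zeta)-f(\xi^\circ-\zeta)\|\ge\eta$, where $\eta>0$ does not depend on the network. By the Borsuk–Ulam theorem, $T(\xi^\circ+\zeta)=T(\xi^\circ-\zeta)$ for some such $\zeta$. Every network therefore has error at least $\eta/2$, a contradiction. ∎

**Theorem 4.2.** *For every graph, pattern and continuous positive kernel, if $\mathrm{Att}_M$ is $(L,w)$-simulable, then $Lw\ge\sigma_L(G,M)$.*

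*Proof.* Choose $e$ with $W_Ve\ne0$ and set the features outside $B$ to zero. By continuity of $\kappa$,
$$
f(\xi)_u=\frac{\sum_{v\in B}M_{uv}\xi_v}{\sum_{v\in V}M_{uv}}\,W_Ve+o(\|\xi\|).
$$
So $Df(0)$ has the same rank as $M[A,B]$, and Lemma 4.1 applies. ∎

For example, take the causal mask $M_{uv}=[v\le u]$ on the path $0,\dots,n-1$. Let $S=\emptyset$, let $B$ be the multiples of $2L+2$, and let $A$ be their shifts by $L+1$. Then $M[A,B]$ contains a unit triangular matrix of order $\lfloor n/(2L+2)\rfloor$. Hence $L^2w=\Omega(n)$.

## 5 $O(L)$ Depth, $O(\sigma_L)$ Width MPNN + VN

We now show that on sparse graphs the separator rank is the only obstruction. The idea is to let small connected regions of the graph serve as additional virtual nodes.

**Definition 5.1 (channels).** A *local channel* of radius $r\geq1$ is a family of vertex sets, called *cells*, that are pairwise disjoint and pairwise non-adjacent. Each cell must induce a connected subgraph of radius at most $r$. The *global channel* has the single cell $V$. A *$k$-channel decomposition* of $M$ is an identity
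$$
M_{uv}=\sum_{j=1}^k\alpha_j(u)\,\beta_j(v)\,[u\sim_jv], \tag{2}
$$
where $u\sim_jv$ means that $u$ and $v$ lie in a common cell of channel $j$. Channels may be repeated.

**Lemma 5.2 (pooling).** *Given a channel of radius $r$ and a scalar computed at each node, $2r+1$ layers of width $O(1)$ deliver to each node the sum over its cell. The PE takes at most $r+2$ values. Consequently, if $M$ has a $k$-channel decomposition of radius $r$, linear attention with pattern $M$ is computed exactly at depth $2r+1$ and width $O(k)$.*

*Proof.* The VN handles the global channel in three layers. For a local channel, the PE gives the *level* of each node: its distance within its cell from a chosen center, or a special value if it lies in no cell. A *parent* of $u$ is a neighbor whose level is one lower. Since cells are non-adjacent, parents lie in the cell of $u$.

In the first layer, each node computes its scalar and counts its parents. For $i=r,\dots,1$, each node of level $i$ splits its current value equally among its parents, which add what they receive. Each center now holds the sum over its cell. For $i=1,\dots,r$, each node of level $i$ replaces its value by the mean of its parents' values. Tests on levels involve finitely many values, and we divide only by counts that are at least $1$. So all these operations extend to continuous functions.

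For the second claim, add $\alpha_j(u)$ and $\beta_j(u)$ to the PE. Put $t_v=\chi(x_v)\otimes(W_Vx_v,1)$ and pool $\beta_j(v)t_v$ in channel $j$, for all $j$ in parallel. By (2), node $u$ obtains $\sum_vM_{uv}t_v$. Contracting with $\psi(x_u)$ gives the numerator and denominator of $\mathrm{Att}_M(X)_u$. The denominator is at least $\min\kappa$ times the least positive entry of $M$, so the division also extends continuously. ∎

The next lemma turns bounds on many separate submatrices into a single low-rank matrix. It is proved in Appendix A.

**Lemma 5.3 (block completion).** *Partition the rows and columns of a real matrix $N$ into possibly empty parts $A_1,\dots,A_s$ and $B_1,\dots,B_s$. Suppose that for every $J\subseteq\{1,\dots,s\}$,*
$$
\operatorname{rank}N\Big[\bigcup_{i\in J}A_i,\ \bigcup_{i\notin J}B_i\Big]\le c .
$$
*Then some matrix of rank at most $4c$ agrees with $N$ outside the blocks $A_i\times B_i$. If the entries of $N$ lie in a finite set $F\ni0$, then so does some matrix with entries in $F$ and rank at most $(4c+1)|F|^{4c}$.*

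For the rest of this section, put $r=3L$ and fix an order attaining $K=\mathrm{wcol}_{2r+1}(G)$. Write
$$
H(u)=H_r(u),\qquad I(u,v)=H(u)\cap H(v),\qquad X_h=\{u:h\in H(u)\}.
$$
For $u\in X_h$, call $T_h(u)=\{h'\in H(u):h'\le h\}$ the *trace* of $u$ at $h$. Concatenating the paths from $h$ to $u$ and from $u$ to $h'$ shows that $T_h(u)\subseteq H_{2r}(h)$. So the largest number $\pi$ of distinct traces at one vertex is at most $2^K$.

**Proposition 5.4.** *Suppose $\operatorname{rank}M[A,B]\le c$ for every $L$-separation with $|S|\le K$.*

1. *$M$ has a decomposition of radius $r$ with $O(\pi^2K^2(c+1))$ channels.*
2. *If the entries of $M$ lie in a finite set $F\ni0$, there is a decomposition of radius $r$ whose number of channels is bounded in terms of $c$, $K$ and $|F|$. Its coefficients satisfy $\alpha_j\in\{0,1\}$ and $\beta_j\in F-F$.*

*Proof.* Color the vertices greedily with $K$ colors, in increasing order, so that $h$ differs in color from every other vertex of $H_{2r+1}(h)$. The set $X_h$ is the ball of radius $r$ about $h$ in the subgraph induced by the vertices $\ge h$.

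If $h'<h$ have the same color, then $X_h$ and $X_{h'}$ are disjoint and non-adjacent. Otherwise, a path of length at most $2r+1$ through vertices $\ge h'$ would join $h$ to $h'$. So for each color, the sets $X_h$ of that color form a local channel.

*Step 1: one low-rank matrix for each separator.* Let $|S|\le K$. We construct a matrix $R_S$ of rank at most $\rho=4cK+2K$ such that
$$
R_S(u,v)=M_{uv}\quad\text{whenever } S \text{ meets every } u\text{–}v \text{ path of length at most } r. \tag{3}
$$

We use the neighborhood covers of Grohe, Kreutzer and Siebertz (2017). For $u\notin S$, let $h(u)$ be the least vertex of the $L$-ball about $u$ in $G-S$. For $h\notin S$, let $Y_h\subseteq X_h$ be the $2L$-ball about $h$ in the subgraph of $G-S$ induced by the vertices $\ge h$. In $G-S$, the set $Y_{h(u)}$ contains the $L$-ball about $u$ and is contained in the $3L$-ball about $u$.

Fix a color. Consider the rows $u\notin S$ for which $h(u)$ has this color, and all columns outside $S$. For each $h\notin S$ of this color, form a block with rows $\{u:h(u)=h\}$ and columns $Y_h$. The remaining columns form one more block, which has no rows.

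For any set of blocks, the $L$-balls of its rows lie within its columns. Its rows and the columns of the other blocks therefore form an $L$-separation with $S$. Lemma 5.3 gives a matrix of rank at most $4c$ that agrees with $M$ on these rows whenever $v\notin Y_{h(u)}$.

Stack these matrices over the $K$ colors, and copy the rows and columns indexed by $S$ from $M$. The result $R_S$ has rank at most $\rho$. If $(u,v)$ is as in (3), then either $u$ or $v$ lies in $S$, or their distance in $G-S$ exceeds $3L$. In both cases $R_S(u,v)=M_{uv}$.

*Step 2: telescoping over common hubs.* By (1) and (3), $M_{uv}=R_{I(u,v)}(u,v)$. For $u,v\in X_h$, put $T=T_h(u)\cap T_h(v)$ and
$$
D_h(u,v)=R_T(u,v)-R_{T\setminus\{h\}}(u,v).
$$
Let $D_h$ vanish outside $X_h\times X_h$. For a fixed pair $(u,v)$, as $h$ runs through $I(u,v)$ in increasing order, $T$ runs through the nonempty initial segments of $I(u,v)$. The sum telescopes, giving
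$$
M=R_\emptyset+\sum_hD_h. \tag{4}
$$

Group the rows and columns of $D_h$ by their traces. On each of the at most $\pi^2$ resulting blocks, $T$ is constant, so the block has rank at most $2\rho$. Hence $\operatorname{rank}D_h\le2\pi^2\rho$.

*Step 3: channels.* Write $R_\emptyset$ and each $D_h$ as a sum of rank-one matrices. Give each term of $R_\emptyset$ a global channel. For each color and each $i$, the $i$-th terms of all the $D_h$ of that color share one local channel, with cells $X_h$. This uses at most $\rho+2\pi^2\rho K$ channels and proves part 1.

For part 2, use the second statement of Lemma 5.3 in Step 1. Then $R_\emptyset$ and all $D_h$ have bounded rank and entries in $F-F$, so they have boundedly many distinct rows. In Step 3, use one term for each distinct row. Take $\beta$ to be that row and $\alpha$ to be the indicator of the nodes at which it occurs. ∎

**Theorem 5.5.** *For every graph $G$, pattern $M$ and $L\ge1$, linear attention is computed exactly at depth $6L+1$ and width $\Gamma\cdot(\sigma_L(G,M)+1)$, where $\Gamma=O(\pi^2K^3)$. The factor $\Gamma$ is*

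- *bounded for each $L$, on a class of bounded expansion;*
- *polynomial in $L$, on $K_t$-minor-free graphs for fixed $t$;*
- *at most $n^{o(1)}$ for each $L$, on a nowhere dense class.*

*Proof.* Apply Proposition 5.4 with $c=\lfloor\sigma_L(K+1)\rfloor$, and then Lemma 5.2. The first estimate follows from $\pi\le2^K$. The other two follow from the bounds on $K$ in Section 3.3 and the bounds on $\pi$ in Appendix B. ∎

Together with Theorem 4.2, this turns any $(L,w)$-simulation into an exact network of depth $6L+1$ and width $O(\Gamma Lw)$. That network does nothing but pool sums between an initial and a final pointwise map.

## 6 $O(1)$ Depth, $O(1)$ Width MPNN + VN for Linear Attention

Let $\mathcal F$ be a family of pairs $(G,M)$ whose patterns have entries in one finite set $F\ni0$.

**Definition 6.1.** $\mathcal F$ is *first-order definable* if there are first-order formulas $\varphi_a(x,y)$, $a\in F$, with the following property. They use adjacency, equality and finitely many unary predicates. For each $(G,M)\in\mathcal F$, the predicates can be interpreted on $G$ so that $M_{uv}=a$ exactly when $\varphi_a(u,v)$ holds.

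The predicates amount to $O(1)$ bits per node. Examples of definable patterns are "at distance at most five", "on a common cycle of length six" and "non-adjacent with exactly two common neighbors".

**Theorem 6.2.** *Suppose the graphs of $\mathcal F$ form a class of bounded expansion. For any fixed linear attention layer, the following are equivalent.*

1. *There are $L,w$ such that $\mathrm{Att}_M$ is $(L,w)$-simulable for every $(G,M)\in\mathcal F$.*
2. *There are $L$ and a function $c$ such that $\operatorname{rank}M[A,B]\le c(|S|)$ for every $L$-separation of every $(G,M)\in\mathcal F$.*
3. *$\mathcal F$ is first-order definable.*
4. *A single MPNN + VN computes $\mathrm{Att}_M$ exactly for every $(G,M)\in\mathcal F$, given a suitable PE with values in a fixed finite set.*

*Proof.* The implication $4\Rightarrow1$ is immediate, and $1\Rightarrow2$ is Theorem 4.2.

*$2\Rightarrow3$ and $2\Rightarrow4$.* The number $K=\mathrm{wcol}_{6L+1}(G)$ is bounded on the family. By Proposition 5.4, every $M$ has a decomposition (2) with boundedly many channels and coefficients from a fixed finite set. Pad with zero terms so that the numbers of local and global channels are the same throughout the family. The PE of Lemma 5.2 then takes finitely many values, and the network there does not depend on $(G,M)$. This proves 4.

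For 3, introduce one unary predicate for each value of the PE. For a local channel $j$, the relation $u\sim_jv$ holds exactly when $u$ and $v$ are joined by a path of length at most $2r$ whose vertices all lie in cells of that channel. This is a first-order statement. By (2), $M_{uv}$ is a fixed function of $p_u$, $p_v$ and these finitely many statements.

*$3\Rightarrow2$.* We use the following standard consequence of the theorems of Gaifman (1982) and of Feferman and Vaught (1959). Let $\varphi(x,y)$ have quantifier rank at most $q$. Then there are finitely many formulas in one free variable such that, in any vertex-colored graph, their truth values at $u$ and $v$ determine $\varphi(u,v)$ whenever $\operatorname{dist}(u,v)>2\cdot7^q+1$. This distance does not depend on the number of predicates.

Let $q$ bound the quantifier ranks of the $\varphi_a$, and put $L=2\cdot7^q+1$. Given $S$, add to $G-S$ one predicate for the neighborhood of each vertex of $S$. Split each quantifier in $\varphi_a$ into a quantifier over $V\setminus S$ and a finite disjunction or conjunction over $S$. Atomic formulas that mention a vertex of $S$ become new predicates or truth constants.

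This rewrites $\varphi_a$, for arguments outside $S$, as a formula on $G-S$ of quantifier rank at most $q$. For a given $|S|$, only finitely many formulas arise in this way. So for every $L$-separation, the number of distinct rows of $M[A,B]$ is bounded in terms of $|S|$, and hence so is its rank. ∎

The all-ones pattern recovers the constant-size theorem of Cai et al. In general both kinds of messages are needed. Consider the all-ones matrix plus the adjacency matrix of a path, which is a definable pattern. Without the VN it needs depth $n-1$. Without the edges, Theorem 4.2 applied to the edgeless graph, with $A$ and $B$ the even and odd nodes, gives $Lw=\Omega(n)$.

## 7 $O(1)$ Depth, $O(1)$ Width MPNN + VN for Full Attention

Call a family of masks *biclique-free* if, for some $t$, none of them has a $t\times t$ all-ones submatrix. Such masks can still have full rows and columns, and can connect distant nodes.

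We use the sunflower lemma (Erdős and Rado, 1960). Every sufficiently large family of distinct sets of size at most $K$ contains a prescribed number of sets whose pairwise intersections all equal one *core*. The parts outside the core are the *petals*, and they are pairwise disjoint.

**Theorem 7.1.** *Let $\mathcal F$ be a family of masks on a class of bounded expansion, and fix any full attention layer. There are $L,w$ such that $\mathrm{Att}_M$ is $(L,w)$-simulable throughout $\mathcal F$ if and only if $\mathcal F$ is first-order definable and biclique-free. In that case a single network computes it exactly, with a PE from a fixed finite set.*

*Proof. Necessity.* Theorem 4.2 holds for the softmax kernel. So condition 2 of Theorem 6.2 holds, and $\mathcal F$ is definable.

Let $K$ bound $\mathrm{wcol}_L$ on the class, use orders attaining it, and put $t=Lw(K+1)+1$. Suppose some $M[A_0,B_0]$ is all ones, with $A_0$ and $B_0$ sufficiently large. The sets $H_L(v)$, $v\in B_0$, are distinct. They therefore contain a sunflower with $2t+(t+1)K$ members, whose core we call $S$.

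Choose $A\subseteq A_0\setminus S$ with $|A|=t$. At most $tK$ petals meet $\bigcup_{u\in A}H_L(u)$, and at most $K$ members have $v\in S$. Discarding these leaves a set $B$ of $2t$ vertices outside $S$ with $H_L(u)\cap H_L(v)\subseteq S$ for all $u\in A$ and $v\in B$. By (1), $(A,S,B)$ is an $L$-separation.

Choose unit vectors $e,e'$ with $W_Ve\ne0$ and $e'^T\Theta e\ne0$. Give the nodes of $A$ distinct multiples of $e'$ as features, so that the numbers $q_u=x_u^T\Theta e$ are distinct. Set $x_v=\xi_ve$ on $B$, and set all other features to zero.

Let $y_u$ be the output at $u$ under a linear functional that sends $W_Ve$ to $1$, and let $Z_u$ be the denominator at $u$. Then
$$
\frac{\partial y_u}{\partial\xi_v}=\frac{1+q_u(\xi_v-y_u)}{Z_u}\,\exp(q_u\xi_v).
$$
Evaluate this at a point with distinct coordinates $\xi_v\in(-1,1)$. A linear dependence among the $t$ rows would give a function $\sum_uP_u(s)\exp(q_us)$ with $2t$ real zeros, where the polynomials $P_u$ have degree at most one and are not all zero. By the standard application of Rolle's theorem, such a function has at most $2t-1$ real zeros. The Jacobian thus has rank $t>Lw(|S|+1)$, contradicting Lemma 4.1.

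*Sufficiency.* Suppose $\mathcal F$ is definable and has no $t\times t$ all-ones submatrix. Take the decomposition and the finite-valued PE from the proof of Theorem 6.2, with the notation of Section 5. For a local channel $j$, the relation $u\sim_jv$ holds exactly when $I(u,v)$ contains a vertex of that channel's color. Hence
$$
M_{uv}\text{ is determined by } p_u,\ p_v \text{ and } I(u,v). \tag{5}
$$

For a set $I$, let $E_I=\{(u,v):M_{uv}=1,\ I(u,v)=I\}$, viewed as a bipartite graph between rows and columns. We claim that its matchings have bounded size.

Suppose $(u_i,v_i)$ is a sufficiently large matching. Pass to a large submatching in which all $p_{v_i}$ are equal and the sets $H(v_i)$ form a sunflower with core $C$. Then $I\subseteq C\subseteq H(v_i)$ for all $i$, and so $H(u_i)\cap C=I$. Fix $t$ of the indices $i$. For all but $tK$ indices $j$, the petal of $H(v_j)$ avoids all $t$ sets $H(u_i)$, so that $I(u_i,v_j)=I$. By (5), $M_{u_iv_j}=M_{u_iv_i}=1$ for all these pairs. This gives a $t\times t$ all-ones submatrix and proves the claim.

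For each nonempty $E_I$, take the endpoints of a maximal matching. Declare them *special* in the cell $X_{\max I}$, or in the global cell if $I=\emptyset$. This cell contains both nodes of every pair in $E_I$, and at least one node of each pair is special in it. The sets $I$ that are sent to $X_h$ are subsets of $H_{2r}(h)$, so there are at most $2^K$ of them. Each cell therefore has boundedly many special nodes.

Make boundedly many copies of each channel, and distribute the special nodes so that each cell of each copy has at most one. Assign each pair $(u,v)$ with $M_{uv}=1$ to exactly one copy in which $u$ and $v$ share a cell whose special node is $u$ or $v$. For each copy, the PE of a node $u$ records its level and three bits. With $s$ denoting the special node of its cell, the bits state whether

- $u=s$;
- $(u,s)$ is assigned to this copy;
- $u\ne s$ and $(s,u)$ is assigned to this copy.

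We now apply Lemma 5.2 twice, in all copies at once. The first pooling sums $[u=s]\,x_u$ and so delivers $x_s$ to the whole cell. A node $u$ whose second bit is set adds $\kappa(x_u,x_s)(W_Vx_s,1)$ to its own total. A node $u$ whose third bit is set contributes $\kappa(x_s,x_u)(W_Vx_u,1)$ to the second pooling, and $s$ adds the result to its total. Every term of the numerator and denominator is counted exactly once. A final division gives $\mathrm{Att}_M$ at depth $4r+2$ and bounded width. ∎

## 8 MPNN + VN for Graphormer and SAN

A *distance pattern* of range $L$ has the form $M_{uv}=b(\min\{\operatorname{dist}(u,v),L+1\})$. This is the Graphormer bias with clipped distances. Each such pattern is first-order definable, so its linear attention has constant cost on classes of bounded expansion. The next theorem treats all subgraph-closed classes.

**Theorem 8.1.** *Let $\mathcal C$ be closed under subgraphs. If $\mathcal C$ is nowhere dense, then for each $L$, linear attention with any distance pattern of range $L$ is computed exactly on $\mathcal C$ at depth $6L+1$ and width $n^{o(1)}$. Otherwise, there are a distance mask and arbitrarily large graphs in $\mathcal C$ on which every simulation has depth $\times$ width $\Omega(n/\log^2n)$.*

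*Proof.* In an $L$-separation, every path of length at most $L$ from $A$ to $B$ meets $S$. So the row of $u$ in $M[A,B]$ is determined by the distances from $u$ to the vertices of $S$, truncated at $L$. In a nowhere dense class, the number of such distance vectors on a nonempty set $S$ is $O_{L,\delta}(|S|^{1+\delta})$ for every $\delta>0$ (Eickmeyer et al., 2016, Theorem 8). Thus $\sigma_L\le n^{o(1)}$, and Theorem 5.5 applies.

If $\mathcal C$ is not nowhere dense, then for some $p$ it contains the $p$-subdivision of every graph. Take vertices $s_1,\dots,s_k$, and two vertices $a_T,b_T$ for each nonempty $T\subseteq\{1,\dots,k\}$. Join $a_T$ and $b_T$ to $s_i$ for each $i\in T$, and subdivide every edge $p$ times. The resulting graph has $n=\Theta(k2^k)$ nodes. For the mask $M_{uv}=[\operatorname{dist}(u,v)\le2p+2]$,
$$
M_{a_Tb_U}=[T\cap U\ne\emptyset]=\sum_{R\ne\emptyset}(-1)^{|R|+1}[R\subseteq T][R\subseteq U].
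$$
The inclusion matrix is unit triangular, so this submatrix has rank $2^k-1$. Deleting the $s_i$ disconnects every $a_T$ from every $b_U$. By Theorem 4.2, depth $\times$ width is at least $(2^k-1)/(k+1)=\Omega(n/\log^2n)$. ∎

**Remark 8.2 (fixed accuracy).** Under AS1, a Taylor polynomial approximates the softmax kernel within any relative error $\delta$, and it is a linear kernel. Since $M\ge0$, this changes $\mathrm{Att}_M$ by $O(\delta)$, uniformly in $n$ and $M$. On a class of bounded expansion, full attention with any definable pattern is therefore approximable within $\epsilon$ at constant depth. The width depends on $\epsilon$ but not on $n$.

**Remark 8.3 (SAN).** For SAN, neither sparsity nor a PE is needed. Replace its non-edge kernel by a Taylor polynomial. The sum over non-neighbors is then the sum pooled by the VN minus the sum over neighbors, and the edge terms are ordinary messages. So the simplified SAN layer in Appendix C.3 of Cai et al. is approximable to any accuracy, at constant depth and with width independent of the graph. This is contrary to the expectation expressed there.

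## 9 Concluding Remarks

On classes of bounded expansion, the constant-size simulation of linear attention by MPNN + VN extends to the first-order patterns and to no other finite-valued pattern. For full attention, it extends exactly to the biclique-free first-order masks. For arbitrary real patterns, the cost of linear attention is governed by the separator rank.

Two limitations remain. First, our constructions use a precomputed PE that depends on the graph and the pattern, and we do not study how it could be learned. Second, our lower bounds concern approximation to arbitrary accuracy at a fixed width. When the width may grow as $\epsilon$ decreases, more layers become approximable, as Remark 8.2 shows, and we do not characterize them.

## A Proof of the Block Completion Lemma

For diagonal matrices in place of block-diagonal ones, a bound of this kind is due to Marcoux, Popov and Radjavi (2012). Our proof finds an invariant subspace close to an almost invariant one. Kazhdan and Polishchuk (2021) study that problem. Polishchuk and Ryan (2026) give a linear bound for a finite orbit, and also use submodular minimization. We include the argument for completeness.

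*Proof of Lemma 5.3.* Let $A$ and $B$ be the full sets of rows and columns. Let $W=\{(x,Nx)\}\subseteq\mathbb R^B\oplus\mathbb R^A$ be the graph of $N$. The group $\{\pm1\}^s$ acts on this space, with the $i$-th sign multiplying $\mathbb R^{B_i}\oplus\mathbb R^{A_i}$. For subspaces $U,U'$, put
$$
\delta(U,U')=\dim U+\dim U'-2\dim(U\cap U').
$$
For $g$ in the group, $gW$ is the graph of $gNg$. The matrix $N-gNg$ consists of two submatrices of the kind in the hypothesis, each multiplied by $2$. Hence $\delta(W,gW)=2\operatorname{rank}(N-gNg)\le4c$.

*An invariant subspace near $W$.* Let $\Phi(U)$ be the average of $\delta(U,gW)$ over the group. For any subspace $Y$,
$$
\dim\big((U+U')\cap Y\big)+\dim(U\cap U'\cap Y)\ge\dim(U\cap Y)+\dim(U'\cap Y).
$$
It follows that $\Phi(U+U')+\Phi(U\cap U')\le\Phi(U)+\Phi(U')$. The function $\Phi$ takes finitely many values, and by this inequality the sum of two minimizers is a minimizer. So there is a unique largest minimizer $U$.

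Since $\Phi$ is invariant under the group, so is $U$. Therefore $\delta(U,gW)$ does not depend on $g$, and
$$
\delta(U,W)=\Phi(U)\le\Phi(W)\le4c.
$$

*From the subspace to a matrix.* Invariance gives $U=\bigoplus_iU_i$ with $U_i\subseteq\mathbb R^{B_i}\oplus\mathbb R^{A_i}$. Let $Z_i=U_i\cap(0\oplus\mathbb R^{A_i})$, and choose a complement $U_i'$ of $Z_i$ in $U_i$. Then $U_i'$ is contained in the graph of some matrix $D_i$. Let $D$, $Z$ and $U'$ be the direct sums of the $D_i$, $Z_i$ and $U_i'$.

Since $Z\cap W=0$, we have $\dim Z\le\dim U-\dim(U\cap W)$. Consequently
$$
\dim\ker(N-D)\ge\dim(U'\cap W)\ge\dim(U\cap W)-\dim Z\ge2\dim(U\cap W)-\dim U.
$$
As $\dim W=|B|$, the matrix $R=N-D$ has rank at most $\delta(U,W)\le4c$. It agrees with $N$ outside the diagonal blocks.

*Entries in $F$.* Choose at most $4c$ columns that span the column space of $R$. A row of $R$ is determined by its entries in these columns. Call $i$ *exceptional* if $B_i$ contains a chosen column.

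For rows in non-exceptional parts, those entries are entries of $N$, so these rows of $R$ are of at most $|F|^{4c}$ kinds. For an exceptional $i$, the matrix $N[A_i,B\setminus B_i]$ has rank at most $c$, and so has at most $|F|^c$ distinct rows.

The rows thus fall into at most $(4c+1)|F|^{4c}$ classes with the following property: within one class and one column, all entries of $N$ outside the diagonal blocks are equal. Give the whole class this common value in that column, or $0$ if there is no such entry. The resulting matrix has entries in $F$, and its rank is at most the number of classes. ∎

## B Counting Traces

Fix $h$ and put $S=H_{2r}(h)$. Then $|S|\le K$, all vertices of $S$ are $\le h$, and $T_h(u)=H(u)\cap S$ for every $u\in X_h$.

**Nowhere dense classes.** For every order, the set system $\{H_r(u):u\in V\}$ has VC-dimension at most a constant $x$ that depends only on $r$ and the class (Eickmeyer et al., 2016, Lemma 6). By the Sauer–Shelah lemma, $\pi\le(K+1)^x\le n^{o(1)}$.

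**$K_t$-minor-free graphs.** We may assume $t\ge4$. Let $u\in X_h\setminus\{h\}$, so that $u>h$. For $s\in S$, let $d_u(s)$ be the least length of a $u$–$s$ path with no other vertex in $S$. Set $d_u(s)=\infty$ if there is no such path of length at most $r$.

On a path of length at most $r$ from $u$, the first vertex that is $\le h$ is a hub of $u$, and so lies in $S$. It is therefore also the first vertex of the path in $S$. It follows that a vertex $h'\le h$ belongs to $H(u)$ exactly when some $s\in S$ with $s\ge h'$ satisfies
$$
d_u(s)+\operatorname{dist}_{G[\ge h']}(s,h')\le r,
$$
where $G[\ge h']$ is the subgraph induced by the vertices $\ge h'$. Hence $d_u$ determines the trace of $u$.

Delete the edges inside $S$, and subdivide $r$ times each edge that leaves $S$. The new graph is still $K_t$-minor-free. In it, a path from $u$ to $s$ through another vertex of $S$ has length at least $3(r+1)$. So the distance from $u$ to $s$ is $d_u(s)+r$ when $d_u(s)$ is finite, and exceeds $2r$ otherwise.

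In a $K_t$-minor-free graph, the distances to $S$ truncated at $2r$ form at most $((2r+1)|S|)^{t-1}+1$ distinct vectors (Joret and Rambaud, 2023, Corollary 9). Counting $u=h$ separately, we obtain
$$
\pi\le\big((2r+1)K\big)^{t-1}+2 .
$$
This is polynomial in $L$, which completes the proof of Theorem 5.5. ∎
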